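# The Time Complexity of Tolerant Convexity Testing of Figures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly one can estimate, up to an additive error $\epsilon$, the distance from a black-and-white $d$-dimensional figure to the nearest convex figure. This task is equivalent to tolerant testing of convexity.

For every fixed $d\ge 3$, we show that its time complexity is $2^{\tilde\Theta(\epsilon^{-(d-2)/3})}$, assuming the randomized Exponential Time Hypothesis. The upper bound is unconditional. It uses only polynomially many uniform samples and also finds a nearly closest convex figure. The lower bound applies even to algorithms that make adaptive queries. The best previous bound, given by exhaustive search, was $2^{O(\epsilon^{-(d-1)/2})}$.

In the plane, we reduce the running time from $\tilde O(\epsilon^{-5})$ to $\tilde O(\epsilon^{-3})$, using the optimal number of samples. We also show that, for both convexity and the half-plane property, uniform samples achieve the running time of any adaptive algorithm, up to constant factors in time and accuracy. This answers a question of Berman, Murzabulatov, and Raskhodnikova.

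## 1 Introduction

An object observed with noise is almost never exactly convex, so an ordinary convexity tester is free to reject it. Tolerant testing, introduced by Parnas, Ron, and Rubinfeld [23], asks how far from convex the object is. In fixed dimension, polynomially many samples contain the answer. We investigate the time needed to extract it.

We use the model of Berman, Murzabulatov, and Raskhodnikova [7], in any fixed dimension $d$. A *figure* is a pair $(U,C)$, where the universe $U\subset\mathbb R^d$ is a convex body and $C\subseteq U$ is a measurable set of *black* points. The other points of $U$ are *white*. The figure is *convex* if $C$ is, and a planar figure is a *half-plane* if a line separates its two colors. The distance between $(U,C)$ and $(U,C')$ is $\operatorname{vol}(C\triangle C')/\operatorname{vol}(U)$. The distance to a property is the infimum of the distances to figures that have it.

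**Definition 1.1.** *An* $\epsilon$-estimator *for a property outputs, with probability at least $2/3$, a number within $\epsilon$ of the distance from its input to the property. It is* adaptive *if it may query the colors of points of its choice. It is* uniform *if it sees only independent uniform points of $U$ and their colors.*

An $\epsilon$-estimator distinguishes distance at most $\epsilon_1$ from distance greater than $\epsilon_1+2\epsilon$. Conversely, such tolerant testers give an estimator by binary search.

Hidden constants may depend on $d$, and $\tilde O,\tilde\Theta$ hide powers of $\log(1/\epsilon)$. Time is measured on a randomized word RAM. Our algorithms need only $O(\log(1/\epsilon))$ bits of each coordinate.

Berman et al. [6] gave a uniform estimator for planar convexity with $O(\epsilon^{-2}\log\epsilon^{-1})$ samples and running time $O(\epsilon^{-8})$. Eden, Glinskih, and Raskhodnikova [14] obtained time $\tilde O(\epsilon^{-5})$. In higher dimensions, Harms and Yoshida [17] gave estimators with $\epsilon^{-O(d)}$ samples. The best time bound we know of for $d\geq3$ is $2^{O(\epsilon^{-(d-1)/2})}$, obtained by searching Bronshtein's net of convex sets [8].

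The conclusion of [7] asks whether uniform samples can achieve the optimal running time for tolerant testing of half-planes and convexity. It also asks what happens in higher dimensions. We address both questions.

| Setting | Previous work | This work |
|---|---|---|
| Convexity, $d\ge3$, upper bound | $2^{O(\epsilon^{-(d-1)/2})}$, via [8] | $2^{O(\epsilon^{-(d-2)/3}\log(1/\epsilon))}$, uniform |
| Convexity, $d\ge3$, lower bound | a related exact problem is NP-hard [1] | $2^{\epsilon^{-(d-2)/3}/\operatorname{polylog}(1/\epsilon)}$, adaptive, under ETH |
| Convexity, $d=2$ | $O(\epsilon^{-8})$ [6], $\tilde O(\epsilon^{-5})$ [14] | $\tilde O(\epsilon^{-3})$, uniform |
| Convexity and half-plane, $d=2$ | question posed in [7] | adaptive time $T(\epsilon)$ gives uniform time $O(T(\epsilon/2))$ |

Table 1: Running time of $\epsilon$-estimators.

### 1.1 Our Results

Our main result is that, for every $d\ge3$, estimating the distance to convexity takes time
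$$2^{\tilde\Theta(\epsilon^{-(d-2)/3})}.$$
The upper bound (Theorem 4.1) is achieved by a uniform estimator. The lower bound (Theorem 5.3) holds for adaptive estimators under the randomized Exponential Time Hypothesis (ETH). Under Gap-ETH, the two exponents differ by a single logarithmic factor. In three dimensions, the exponent drops from $1/\epsilon$ to about $\epsilon^{-1/3}$ and cannot drop further.

In the plane, we prove that queries give no asymptotic advantage in time (Theorem 2.1), and we give an estimator that runs in time $\tilde O(\epsilon^{-3})$ (Theorem 3.1). Table 1 compares these bounds with earlier ones.

### 1.2 Connection to Learning

A *proper agnostic learner* outputs a convex figure whose distance from the input exceeds the optimum by at most $\epsilon$. Both of our convexity algorithms are such learners. Our lower bound also applies to learners, since the error of a hypothesis can be estimated by evaluating it on $O(\epsilon^{-2})$ fresh samples.

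Eden et al. [14] ask whether a gap between sample complexity and time is inherent in agnostic learning of natural geometric classes. For proper learning of convex sets in dimension at least three, we show that under ETH the gap is superpolynomial, and we determine its size. Improper learning takes only polynomial time [17].

### 1.3 Our Techniques

Describing a convex body to precision $t$ takes about $t^{-(d-1)/2}$ halfspaces. Describing its silhouette from one direction takes only about $t^{-(d-2)/2}$. Suppose we shave the body to depth $t$ along the silhouette and guess a similar number of points that it must contain. Then its front and back can be optimized independently.

The key fact is that, for a random direction, shaving removes volume only $O(t^{3/2})$. We can therefore take $t=\epsilon^{2/3}$, which is much coarser than the accuracy required of the answer. We repeat this on a hierarchy of cells in the space of normal directions. Recursively guessing cheap separators is a standard approach in geometric approximation [2, 4]. Here the separators are silhouettes of the unknown body.

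In the plane, we use dynamic programming over polygons, as in [6, 14, 15], with random candidate vertices, as in [14]. We show that $\tilde O(\epsilon^{-2})$ candidate sides and $\tilde O(\epsilon^{-1})$ starting vertices suffice.

For the lower bound, we encode Independent Set by positive weights on vertices and negative weights on midpoints of edges. This idea appears in work on exact maximum-weight polytopes [1]. We combine it with the use of short PCPs and grid layouts in geometric lower bounds [5, 21]. Points must be replaced by regions of large volume, and the Brunn–Minkowski inequality shows that covering regions partially does not help.

## 2 Replacing Queries with Uniform Samples

This section turns uniform samples into weights on a grid and answers the question of [7].

**Theorem 2.1.** *Let $d=2$, and consider either convexity or the half-plane property. If the property has an adaptive $\epsilon$-estimator with running time $T(\epsilon)$, then it has a uniform $\epsilon$-estimator with $O(\epsilon^{-2})$ samples and running time $O(T(\epsilon/2))$.*

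We first set up notation for all dimensions. Distances are invariant under affine maps. By John's theorem, we may assume that $U\subseteq[0,1]^d$ and that $\operatorname{vol}(U)=\Omega(1)$ is known. Let $\mathcal K$ be the family of compact convex subsets of $[0,1]^d$. The *weight* of a set $K$ is
$$w(K)=\operatorname{vol}(K\cap C)-\operatorname{vol}(K\cap (U\setminus C)).$$
Since $\operatorname{vol}(C\triangle(K\cap U))=\operatorname{vol}(C)-w(K)$, the distance to convexity is
$$\Delta=\frac12+\frac{w(U)/2-\sup_{K\in\mathcal K}w(K)}{\operatorname{vol}(U)}.\tag{1}$$
The same formula holds for the half-plane property, with $K$ ranging over intersections of half-planes with the square.

Let $N=2^J=\Theta(1/\epsilon)$, with a sufficiently large hidden constant. Divide the unit cube into $N^d$ *pixels*. Set
$$s=N^2\ \ (d=2),\qquad s=N^2\log^2N\ \ (d=3),\qquad s=N^{(d+1)/2}\ \ (d\ge4).$$
Draw a Poisson number of samples with mean $s\operatorname{vol}(U)$, aborting if this number exceeds $100s$. For each pixel center $x$, let $Z_x$ be $1$ or $-1$ according as the first sample in that pixel is black or white. If there is no such sample, let $Z_x=0$. Define
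$$\kappa=1-e^{-s/N^d},\qquad \hat w(A)=\frac1{\kappa N^d}\sum_{\text{centers }x\in A}Z_x .$$

The next lemma is a version of a classical uniform law (see [13]).

**Lemma 2.2.** *With probability at least $0.9$, every $K\in\mathcal K$ satisfies $|\hat w(K)-w(K)|=O(1/N)$.*

*Proof.* Ignore the abort, which has probability at most $0.01$. The variables $Z_x$ are independent, $\Pr[Z_x\ne0]\le\kappa$, and $\kappa N^d\ge s/2$. The estimate $\hat w$ is unbiased on every pixel that misses $\partial U$. Only $O(N^{d-1})$ pixels meet $\partial U\cup\partial K$, so $|\mathbb E\hat w(K)-w(K)|=O(1/N)$.

By [8], the nonempty sets in $\mathcal K$ have a $2^{-j}$-net in the Hausdorff metric of size at most $e^{H_j}$, where $H_j=\Theta(2^{j(d-1)/2})$. Let $K_j$ approximate $K$ in this net, and let $K_{-1}=\emptyset$. Convex sets at Hausdorff distance $\eta\ge1/N$ differ only within distance $\eta$ of the boundary of either one. This region contains $O(\eta N^d)$ centers.

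By Bernstein's inequality, the expected maximum absolute value of $e^H$ sums of the form $\sum\pm(Z_x-\mathbb EZ_x)$, each with at most $m$ terms, is $O(\sqrt{\kappa mH}+H)$. Apply this to the differences between $K_j$ and $K_{j-1}$ for $0\le j\le J$. To bound the difference between $K$ and $K_J$, apply it to the variables $|Z_x|$ within distance $1/N$ of $\partial K_J$, and add their means. We obtain
$$\mathbb E\sup_K|\hat w(K)-\mathbb E\hat w(K)|=O\Big(\frac1N+\sum_{j=0}^J\Big(\sqrt{\frac{2^{-j}H_j}{s}}+\frac{H_j}{s}\Big)\Big)=O(1/N).$$
Markov's inequality completes the proof. □

*Proof of Theorem 2.1.* Here $\kappa=1-1/e$. Color a pixel black if $Z_x=1$, white if $Z_x=-1$, and half black and half white if $Z_x=0$. Restrict this coloring to $U$. The new figure is built in time $O(N^2)$, and each query to it takes constant time.

Let $w'$ be its weight function and $\Delta'$ its distance to the property. On the event of Lemma 2.2, every $K\in\mathcal K$ satisfies
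$$w'(K)=\kappa\hat w(K)+O(1/N)=\kappa w(K)+O(1/N).$$
By (1), $\Delta'-\frac12=\kappa(\Delta-\frac12)+O(1/N)$.

Run the adaptive estimator on the new figure with accuracy $\epsilon/2$, taking the median of a constant number of runs, and solve for $\Delta$. The error is at most $\epsilon/(2\kappa)+O(1/N)<\epsilon$. The time is $O(T(\epsilon/2)+\epsilon^{-2})$.

Finally, $T(\epsilon)=\Omega(\epsilon^{-2})$, as observed in [6]. Indeed, if very small pixels are independently black with probability $q<1/2$, then the distance is close to $q$, so an estimator must estimate the bias of a coin. □

From now on, assume that the event of Lemma 2.2 holds. To obtain a learner, it suffices to find $\hat K\in\mathcal K$ such that
$$\hat w(\hat K)\ge w(K)-O(1/N)\qquad\text{for all }K\in\mathcal K.\tag{2}$$
The learner outputs $\hat K\cap U$. The estimator evaluates (1) with $\hat w([0,1]^d)$ in place of $w(U)$ and $\hat w(\hat K)$ in place of the supremum.

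## 3 The Uniform Estimator in the Plane

**Theorem 3.1.** *For $d=2$, convexity has a uniform $\epsilon$-estimator and a proper agnostic learner with $O(\epsilon^{-2})$ samples and running time $\tilde O(\epsilon^{-3})$.*

*Proof.* Let $R=\lceil J/2\rceil$ and $\lambda=\lceil cN\log^2N\rceil$, for a large constant $c$. We use Algorithm 1.

---

**Algorithm 1:** Finding a heavy convex polygon.

**input:** the weights $\hat w$.

1. Generate $\lambda2^R$ uniform points in $[0,1]^2$. For $0\le r\le R$, let $V_r$ consist of the first $\lambda2^r$ of them.
2. Form a graph $\Gamma$ on $V_R$ by joining $p$ and $q$ if, for some $r$, both lie in $V_r$ and $|p-q|\le2^{1-r}$.
3. Direct each edge both ways. Its *value* is the weight $\hat w$ of the region vertically below it, negated if the edge points to the right.
4. For each $v\in V_0$, find the most valuable closed walk from $v$ whose edge directions increase in $[0,2\pi)$. The empty walk is allowed.
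5. **Return** the polygon $\hat K$ bounded by the best walk found.

---

The random points are in general position, among themselves and with respect to the axes and pixel centers. A closed walk with increasing directions traverses a convex polygon counterclockwise, and its value is the polygon's weight. The polygon may be empty or a segment, in which case the value is zero.

Let $a_r=2^{-r}/(N\log N)$. Every planar convex body contains a triangle with at least a quarter of its area. Hence the $\epsilon$-net theorem for triangles [18] gives the following with probability at least $0.99$: for each $r$, every convex subset of the square with area at least $a_r$ has a point of $V_r$ in its interior. Assume that this holds.

**Lemma 3.2.** *Every $K\in\mathcal K$ of area at least $3a_0$ contains a convex polygon $P$ such that all sides of $P$ are edges of $\Gamma$, the lowest vertex of $P$ is in $V_0$, and $\operatorname{vol}(K\setminus P)=O(1/N)$.*

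*Proof.* We construct convex sets $K=K_0\supseteq K_1\supseteq\dots\supseteq K_R$ and put $P_r=\operatorname{conv}(K_r\cap V_r)$. Splitting $K$ into three convex parts of equal area shows that $P_0$ is a nondegenerate polygon. Its sides are edges of $\Gamma$, since all pairs in $V_0$ are joined.

In round $r=0,\dots,R-1$, place at most $4\cdot2^r$ points on $\partial P_r$, with consecutive points at most $2^{-r}$ apart along the boundary. Mark the following sides of $P_r$:

- sides that contain one of these points;
- sides incident to the highest, lowest, leftmost, or rightmost vertex;
- sides marked in earlier rounds.

There are $O(2^r)$ marked sides. Obtain $K_{r+1}$ from $K_r$ by removing everything strictly beyond the line of any marked side. Then $P_r\subseteq P_{r+1}\subseteq K_{r+1}$. Every marked side remains a side of $P_{r+1}$, because its line supports $P_{r+1}$ and contains no third point of $V_R$.

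The part removed by one line is convex and misses $V_r$, so it has area less than $a_r$. The total area removed in all rounds is therefore $\sum_rO(2^ra_r)=O(1/N)$.

Consider a maximal run of unmarked sides of $P_r$, from vertex $p$ to vertex $q$. It has length at most $2^{-r}$. None of its vertices, including $p$ and $q$, is extreme in an axis direction. Thus the boundary turns by an angle $\theta<\pi/2$ between the two neighboring marked sides. Their lines, together with $pq$, bound a triangle whose angle opposite $pq$ is $\pi-\theta$. This triangle has diameter $|p-q|\le2^{-r}$ and area at most $4^{-r}\theta/2$.

The part of $\partial P_{r+1}$ between these two marked sides lies in the triangle. So every side of $P_{r+1}$ is either a marked side of $P_r$ or has length at most $2^{-r}$. By induction, all these sides are edges of $\Gamma$.

Take $P=P_R$. The triangles of the last round cover $K_R\setminus P$, and their angles $\theta$ sum to at most $2\pi$. Their total area is $O(4^{-R})=O(1/N)$. Both sides at the lowest vertex of $P_0$ survive all rounds, so this vertex is also lowest in $P$. □

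Step 4 considers the polygon $P$, and $\hat w(P)\ge w(K)-O(1/N)$. If $K$ has area less than $3a_0$, the empty walk suffices. This proves (2).

**Running Time.** The expected number of edges is $\sum_r O((\lambda2^r)^24^{-r})=\tilde O(N^2)$. We abort if there are more than 100 times this bound. The graph is built by checking all $|V_R|^2=\tilde O(N^3)$ pairs. With prefix sums in each pixel column, each edge value takes time $O(N)$.

For Step 4, sort the directed edges by direction. Set $f(v)=0$ and $f=-\infty$ elsewhere. For each edge $p\to q$ in order, replace $f(q)$ by $\max\{f(q),f(p)+\operatorname{value}(p\to q)\}$. At the end, $f(v)$ is the required value, and the walk can be recovered from the recorded updates. This takes time $\tilde O(N^2)$ for each of the $\tilde O(N)$ choices of $v$. □

## 4 The Uniform Estimator in Higher Dimensions

**Theorem 4.1.** *For every $d\ge3$, convexity has a uniform $\epsilon$-estimator and a proper agnostic learner with $\tilde O(\epsilon^{-(d+1)/2})$ samples and running time $2^{O(\epsilon^{-(d-2)/3}\log(1/\epsilon))}$.*

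*Proof.* Let $X=N^{-3}\mathbb Z^d\cap[0,1]^d$. This grid contains all pixel centers. A *cut* is the intersection of $X$ with an open halfspace. There are $N^{O(1)}$ cuts, and they can be listed in polynomial time. For a large constant $c$, set
$$t_j=N^{-2/3}\,2^{-3j/4},\qquad b_j=\big\lceil c\,(2^{-j}/t_j)^{(d-2)/2}\big\rceil .$$

Algorithm 2 selects cuts that remove as little weight as possible.

---

**Algorithm 2:** $\mathrm{Carve}(D,\mathcal F,j)$.

**input:** a set $D\subseteq X$, a family $\mathcal F$ of cuts, and a level $j$.
**output:** a subfamily of $\mathcal F$.

1. If $j>J$, **return** $\emptyset$.
2. For all $\mathcal S_0\subseteq\mathcal F$ and $P\subseteq X$, each of size at most $b_j$, do Steps 3–5.
3. Let $D'=D\setminus\bigcup\mathcal S_0$. Let $\mathcal F'$ consist of the cuts in $\mathcal F$ that meet $D'$ and miss $P$.
4. Join two cuts of $\mathcal F'$ if they share a point of $D'$. Let $\mathcal F_1,\mathcal F_2,\dots$ be the connected components, and let $D_i=D'\cap\bigcup\mathcal F_i$.
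5. Record the candidate $\mathcal S_0\cup\bigcup_i\mathrm{Carve}(D_i,\mathcal F_i,j+1)$.
6. **Return** a candidate $\mathcal S$ that minimizes $\hat w(D\cap\bigcup\mathcal S)$.

---

We compute $\mathcal S=\mathrm{Carve}(X,\{\text{all cuts}\},0)$ and output $\hat K=\operatorname{conv}(X\setminus\bigcup\mathcal S)$. Complements of halfspaces are convex, so $\hat K\cap X=X\setminus\bigcup\mathcal S$.

To prove (2), fix $K\in\mathcal K$. Since $X$ is itself a cut, $\hat w(\hat K)\ge0$. We may therefore assume that $\operatorname{vol}(K)\ge1/N$. We will construct a polytope $K^*$ close to $K$ and show that $\hat w(\hat K)\ge\hat w(K^*)$.

For the analysis only, use John's theorem to change coordinates so that $\mathbb B\subseteq K\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. The original John ellipsoid has volume $\Omega(1/N)$ and lies in the unit cube, so all its axes have length $\Omega(1/N)$. In the new coordinates, every point of $K$ is therefore within distance $O(N^{-2})$ of $X$. We remain free to rotate the coordinates.

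Let $h(u)=\max_{y\in K}\langle u,y\rangle$. This function is convex and $d$-Lipschitz, and $h(u)\ge|u|$. The *normal* of a halfspace $\{x:\langle u,x\rangle>a\}$ is the vector $u$, scaled to lie on the surface of $[-1,1]^d$.

**Definition 4.1 (Cells and walls).** *The only cell of level $0$ is the surface of $[-1,1]^d$. Its children are the $2d$ facets. Every other cell is a $(d-1)$-cube, and its children are its $2^{d-1}$ subcubes of half the side length. The* walls *of a cell $Q$ are the $(d-2)$-dimensional faces of its children. Their union is $\operatorname{Wall}(Q)$.*

A cell of level $j$ has $O(1)$ walls, each of side length $2^{1-j}$. Interiors of cells are taken relative to the surface of the cube. The next lemma adapts the net construction of Dudley [12] and Bronshtein and Ivanov [9].

**Lemma 4.2.** *For each cell $Q$ of level $j\le J$, there are a family $\mathcal H_Q$ of halfspaces and a nonempty set $P_Q\subseteq X$, both of size at most $b_j$, such that:*

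*(a) each member of $\mathcal H_Q$ has the form $\{x:\langle u,x\rangle>(1-t_j)h(u)\}$ with $u\in\operatorname{Wall}(Q)$;*

*(b) $P_Q\subseteq(1-t_{j+1})K$;*

*(c) if $x$ lies in no member of $\mathcal H_Q$, then $\langle u,x\rangle\le\max_{p\in P_Q}\langle u,p\rangle$ for all $u\in\operatorname{Wall}(Q)$.*

*Proof.* Put $\ell=2^{1-j}$ and $\eta=t_j/10$. Let $F$ be a wall of $Q$ or a face of such a wall, of any dimension. Let $\pi$ be the orthogonal projection onto the linear space parallel to $F$. Call $(u,y)$ a *contact* of $F$ if $u\in F$, $y\in K$, and $\langle u,y\rangle=h(u)$.

Map each contact to $\pi(u/\ell+y)$. The image has diameter $O(1)$ and lies in dimension at most $d-2$. We can thus select $O((\ell/\eta)^{(d-2)/2})$ contacts whose images form a $\sqrt{\eta/\ell}$-net of it. For every contact $(u,y)$, some selected contact $(u',y')$ then satisfies
$$\big(h(u)-\langle u,y'\rangle\big)+\big(h(u')-\langle u',y\rangle\big)=\langle u-u',y-y'\rangle\le\frac\ell4\Big|\pi\Big(\frac{u-u'}\ell+y-y'\Big)\Big|^2\le\eta .$$
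Here we used $\pi(u-u')=u-u'$ and $\langle a,b\rangle\le|a+b|^2/4$. Both terms on the left are nonnegative, so
$$\langle u,y'\rangle\ge h(u)-\eta,\qquad\langle u',y\rangle\ge h(u')-\eta.\tag{3}$$

Make this selection for every $F$. For each selected $(u',y')$, add to $\mathcal H_Q$ the halfspace in (a) with normal $u'$. Add to $P_Q$ a point of $X$ within distance $\eta/\sqrt d$ of $(1-0.7t_j)y'$. Such a point exists for large $N$, since $t_j\ge N^{-17/12}$. The size bounds and (a) hold. Since $\mathbb B\subseteq K$, we have $P_Q\subseteq(1-0.6t_j)K$. This gives (b), because $2^{-3/4}<0.6$.

For (c), put $z=x/(1-t_j)$, so that $\langle u',z\rangle\le h(u')$ for every selected $u'$. Fix a wall, and let $u$ maximize $\langle u,z\rangle-h(u)$ on it. Let $F$ be the face that contains $u$ in its relative interior. The subgradients of $h$ at $u$ are the points $y\in K$ with $\langle u,y\rangle=h(u)$. First-order optimality on $F$ therefore gives a contact $(u,y)$ with $\pi y=\pi z$. For the corresponding selected contact of $F$, (3) yields
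$$\langle u,z\rangle-h(u)=\langle u,z-y\rangle=\langle u',z-y\rangle\le\eta .$$
Thus $\langle u,x\rangle\le(1-t_j)h(u)+\eta$ for all $u\in\operatorname{Wall}(Q)$. For the same $u$, (3) and the bounds $|u|\le\sqrt d$ and $h(u)\ge1$ give
$$\max_{p\in P_Q}\langle u,p\rangle\ge(1-0.7t_j)h(u)-2\eta\ge(1-t_j)h(u)+\eta .\qquad\square$$

Let $K^*$ be the set of points that lie in no member of any $\mathcal H_Q$, over all cells of levels $0,\dots,J$. To compare $K^*$ with $K$, we bound the cost of shaving one silhouette.

**Lemma 4.3.** *Let $0<t\le1/2$, and let $L$ be a uniformly random hyperplane through the origin. The set*
$$\Lambda(L,t)=\{x\in K:\ \langle u,x\rangle>(1-t)h(u)\text{ for some }u\in L\}$$
*has expected volume $O(t^{3/2})$.*

*Proof.* Let $K^\circ=\{y:h(y)\le1\}$, and let $g(x)=\max_{y\in K^\circ}\langle y,x\rangle$. Then $K=\{g\le1\}$, and $g$ is convex and $1$-Lipschitz. For $x\ne0$, define
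$$Y(x)=\{y\in K^\circ:\langle y,x\rangle\ge(1-t)g(x)\}.$$
This set depends only on the direction of $x$.

If $u$ witnesses that $x\in\Lambda(L,t)$, then $g(x)>1-t$ and $u/h(u)\in L\cap Y(x)$. The set $Y(x)$ contains a maximizer $y_0$ of $\langle\cdot,x\rangle$ on $K^\circ$, and $|y_0|\ge1/d$. If $L$ meets $Y(x)$, it passes within distance $\operatorname{diam}Y(x)$ of $y_0$. This has probability $O(\operatorname{diam}Y(x))$. By homogeneity,
$$\mathbb E\operatorname{vol}\Lambda(L,t)\le O(1)\int_{K\setminus(1-t)K}\operatorname{diam}Y(x)\,dx\le O(t)\int_K\operatorname{diam}Y(x)\,dx .$$

Put $\tau=\sqrt t$ and $\psi_i(x)=g(x+\tau e_i)+g(x-\tau e_i)-2g(x)\ge0$. For $x\in K$ and $y,y'\in Y(x)$,
$$\psi_i(x)\ge\langle y,x+\tau e_i\rangle+\langle y',x-\tau e_i\rangle-2g(x)\ge\tau(y_i-y'_i)-2t .$$
Hence $\operatorname{diam}Y(x)\le\sum_i(\psi_i(x)+2t)/\tau$. The integral of $\psi_i$ along a segment parallel to $e_i$ telescopes to two boundary terms. Each is at most $\tau^2$, because $g$ is $1$-Lipschitz. Integrating over $[-d,d]^d\supseteq K$ gives $\int_K\operatorname{diam}Y=O(\sqrt t)$. □

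**Lemma 4.4.** *For some rotation of the coordinates, $\operatorname{vol}(K\triangle K^*)=O(1/N)\cdot\operatorname{vol}(K)$.*

*Proof.* The walls of all cells of level $j$ lie in $O(2^j)$ hyperplanes through the origin, each of the form $u_i=\beta u_{i'}$. Under a random rotation, each of these is uniformly distributed relative to $K$. By Lemmas 4.2(a) and 4.3, some rotation satisfies
$$\operatorname{vol}(K\setminus K^*)\le\sum_jO(2^jt_j^{3/2})=O(1/N)\sum_j2^{-j/8}=O(1/N).$$

Now let $x\in K^*$. By Lemma 4.2(b,c), $\langle u,x\rangle\le h(u)$ at every vertex $u$ of a cell of level $J+1$. Every normal is a convex combination of such vertices within distance $O(1/N)$ of it. Since $h$ is Lipschitz and at least $1$ on normals, $\langle u,x\rangle\le(1+O(1/N))h(u)$ for every normal $u$. Thus $K^*\subseteq(1+O(1/N))K$. The lemma follows because $\operatorname{vol}(K)=\Theta(1)$ in these coordinates. □

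**Lemma 4.5.** $\hat w(\hat K)\ge\hat w(K^*)$.

*Proof.* A *target of level $j$* is a cut $H\cap X$, where $H\in\mathcal H_Q$ and $Q$ has level $j$. Call $(D,\mathcal F,j)$ *faithful* if:

1. no target of level less than $j$ meets $D$;
2. every target of level at least $j$ that meets $D$ belongs to $\mathcal F$;
3. for some cell $Q$ of level $j$, every halfspace $H$ with $H\cap X\in\mathcal F$ has its normal in the interior of $Q$.

The initial call is faithful. We prove, by downward induction on $j$, that a faithful call returns a family $\mathcal S$ with
$$\hat w\Big(D\cap\bigcup\mathcal S\Big)\le\hat w(D\setminus K^*).\tag{4}$$
For the initial call, this is the lemma. For $j=J+1$, both sets in (4) are empty.

Let $j\le J$. Take $\mathcal S_0$ to be the targets of level $j$ in $\mathcal F$, and take $P=P_Q$. By condition 3, these targets all come from $\mathcal H_Q$. So there are at most $b_j$ of them, and the algorithm tries this choice. We check that the resulting recursive calls are faithful.

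By conditions 1 and 2, no target of level at most $j$ meets $D'$. This gives condition 1.

Targets of higher level miss $P$, by Lemma 4.2(a,b). Hence those that meet $D'$ belong to $\mathcal F'$, and those that meet $D_i$ belong to $\mathcal F_i$. This gives condition 2.

For condition 3, take $x\in D_i$ and consider the open convex cone
$$\Sigma_x=\{u:\langle u,x-p\rangle>0\text{ for all }p\in P\}.$$
It contains the normal of every halfspace that contains $x$ and defines a cut of $\mathcal F'$. In particular, it meets $Q$. By Lemma 4.2(c), it misses $\operatorname{Wall}(Q)$. It also excludes the origin, so its intersection with the surface of the cube is connected. This intersection must therefore lie in the interior of a single child $Q_x$ of $Q$.

If $x,x'\in D_i$ lie in a common cut of $\mathcal F'$, their cones share a normal, so $Q_x=Q_{x'}$. Since $\mathcal F_i$ is connected, $Q_x$ is the same for all $x\in D_i$. This gives condition 3.

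The sets $D_i$ are disjoint. They cover $D'\setminus K^*$, because each point of that set lies in a target of level greater than $j$. Also, $D\setminus D'$ misses $K^*$. By induction, our candidate removes weight at most
$$\hat w(D\setminus D')+\sum_i\hat w(D_i\setminus K^*)=\hat w(D\setminus K^*).$$
This proves (4). □

The bound in Lemma 4.4 is affine invariant, so $\operatorname{vol}(K\triangle K^*)=O(1/N)$ in the original coordinates. Applying Lemma 2.2 to $K^*\cap[0,1]^d$ gives $\hat w(K^*)\ge w(K)-O(1/N)$. With Lemma 4.5, this proves (2).

**Sample and Time Complexity.** The algorithm uses $O(s)$ samples. A call at level $j$ performs $N^{O(b_j)}$ operations and recursive calls. Since
$$\sum_{j=0}^Jb_j=O\Big(N^{(d-2)/3}\sum_{j\ge0}2^{-j(d-2)/8}\Big)=O(N^{(d-2)/3}),$$
the total time is $N^{O(N^{(d-2)/3})}$. This completes the proof of Theorem 4.1. □

## 5 The Lower Bound for Adaptive Estimators

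### 5.1 Preliminaries on Independent Sets

We use the randomized forms of two hypotheses. ETH [19] states that, for some $\delta>0$, 3-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{\delta n})$. Gap-ETH [11, 20] states the same for formulas with $O(n)$ clauses, under the promise that either the formula is satisfiable or every assignment violates some fixed fraction of its clauses.

Let $\alpha(G)$ be the independence number of a graph $G$. Each of the following operations increases it by a known constant.

- **Subdividing.** Insert two vertices into an edge. The increase is $1$.
- **Splitting.** Replace a vertex by a three-vertex path, dividing its neighbors between the two ends. The increase is $1$. Repeated splitting reduces the maximum degree to $3$ and can preserve a plane drawing.
- **Uncrossing** [16]. There is a fixed planar graph with vertices $a,b,a',b'$, in this order on its outer face, with the following property. Deleting disjoint edges $xx',yy'$ from any graph and attaching this gadget by edges $xa,a'x',yb,b'y'$ increases $\alpha$ by a fixed constant.

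**Fact 5.1.** *Under ETH, there are $\gamma,c_0>0$ such that no randomized algorithm approximates $\alpha(G)$ within $\pm\gamma n$, for $n$-vertex graphs of maximum degree $3$, in time $2^{n/\log^{c_0}n}$. Under Gap-ETH, for some $\gamma>0$, none does so in time $2^{o(n)}$.*

The first statement combines the sparsification lemma [19], the PCP theorem with quasilinear size [10], the linear-size gap reductions to bounded-degree Independent Set [22], and splitting. The second needs only the last two steps.

Fix $d\ge3$, and put $k=d-1$.

**Lemma 5.2.** *Given an $n$-vertex graph $G$ of maximum degree $3$, one can compute in polynomial time a graph $G'$ and the number $\alpha(G')-\alpha(G)$, such that:*

*(a) the vertices of $G'$ are points of $\{0,\dots,m\}^k$, where $m=\Theta(n^{1/(d-2)})$;*

*(b) edges have length at most $2$, and all vertices and edge midpoints are distinct;*

*(c) $\langle p-u,p-v\rangle\ge1$ for every edge $uv$ and every vertex $p\ne u,v$.*

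*Proof.* Let $q$ be the least multiple of $6$ with $q^{d-2}\ge3n$. Partition the grid $[q]^{d-2}$ into triples that are consecutive in the first coordinate. Give each vertex of $G$ its own triple, and place there one token for each incident edge. Also partition the grid into consecutive pairs, and give each edge its own pair.

Any permutation of $[q]^{d-2}$ can be carried out in $O(q)$ rounds, each exchanging the contents of disjoint pairs of adjacent positions. The schedule can be found in polynomial time [3]. Use this to move the two tokens of each edge to its pair, inserting an idle round before and after every round.

Regard time as the $k$-th coordinate. Join the trajectories to their vertices at the bottom and join them in pairs at the top. This gives a drawing of $G$ in a box of side $O(q)$. Each exchange takes place in an axis-parallel unit square, these squares are disjoint, and there are no crossings elsewhere.

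Subdivide so that crossing edges are disjoint and each edge has at most one crossing. Uncross within each square, and split the gadget vertices down to degree $3$. A fixed plane graph of maximum degree $3$ can be redrawn along a sufficiently fine grid. Thus, after scaling by a constant, all edges are paths in the grid $\mathbb Z^k$ that meet only at common endpoints.

Scale by a further factor of $4$. Subdivide each path at all its interior integer points, except for the point at distance $2$ from one chosen end. This inserts an even number of vertices into each path. The result is $G'$, and it satisfies (a) and (b).

By integrality, (c) says that the closed ball with diameter $uv$ contains no other vertex. For an edge of length $1$, it contains no other integer point. For an edge of length $2$, the other integer points in the ball are the omitted center and its neighbors off the path. Each such neighbor has two coordinates not divisible by $4$, so it lies on no path. □

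### 5.2 The Lower Bound

**Theorem 5.3.** *Fix $d\ge3$ and $U=[0,1]^d$. Under ETH, there is a constant $c$ such that no adaptive $\epsilon$-estimator for convexity runs in time $2^{\epsilon^{-(d-2)/3}/\log^c(1/\epsilon)}$. Under Gap-ETH, none runs in time $2^{o(\epsilon^{-(d-2)/3})}$.*

*Proof.* Given $G$, construct $G'$ by Lemma 5.2. Let $\rho=1/(500d)$. For each vertex $p$ of $G'$, define a *black block* tangent to the paraboloid $z=|x|^2$ in $\mathbb R^k\times\mathbb R$:
$$B_p=\big\{(x,z):\ \|x-p\|_\infty\le\rho,\ \ \big|z-|p|^2-2\langle p,x-p\rangle\big|\le\rho\big\}.$$
For each edge $uv$, define a *white block* $W_{uv}=(B_u+B_v)/2$. The blocks project to cubes of radius $\rho$ around distinct half-integer points, so they are disjoint.

All blocks lie in $[-2m,2m]^k\times[-2dm^2,2dm^2]$. Identify this box with $U$, and normalize its volume to $1$. Every black block then has the same volume
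$$\beta=\Theta(m^{-(d+1)}).$$
Let $w_0(K)$ be the volume of $K$ in black blocks minus its volume in white blocks.

**Claim 5.4.** *Every $K\in\mathcal K$ satisfies $w_0(K)\le\beta\,\alpha(G')$.*

*Proof.* Put $a_p=\operatorname{vol}(K\cap B_p)/\beta\in[0,1]$. By convexity, $K\cap W_{uv}$ contains $\big((K\cap B_u)+(K\cap B_v)\big)/2$. The Brunn–Minkowski inequality gives $\operatorname{vol}(K\cap W_{uv})\ge\beta\min(a_u,a_v)$.

Let $I_\theta=\{p:a_p>\theta\}$, and let $e(I_\theta)$ count the edges inside it. Then
$$\frac{w_0(K)}\beta\le\sum_pa_p-\sum_{uv}\min(a_u,a_v)=\int_0^1\big(|I_\theta|-e(I_\theta)\big)\,d\theta\le\alpha(G').$$
The last step holds because deleting one endpoint of each edge inside $I_\theta$ leaves an independent set. □

**Claim 5.5.** *Some $K\in\mathcal K$ satisfies $w_0(K)\ge\beta\,\alpha(G')$.*

*Proof.* Let $I$ be a maximum independent set, and let $K$ be the convex hull of the blocks $B_p$ with $p\in I$. It suffices to show that $K$ misses every white block.

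Fix an edge $uv$, named so that $u\notin I$. Define
$$f(x)=\langle x-u,x-v\rangle+\tfrac1{12}\langle x-v,v-u\rangle,\qquad\phi(x,z)=z+f(x)-|x|^2 .$$
The function $\phi$ is affine. We have $f(v)=0$ and $f(u)\le-1/12$.

For a vertex $p$, write $r=|p-v|$. If $p\ne u,v$, Lemma 5.2 gives
$$\langle p-u,p-v\rangle\ge\max\{1,r(r-2)\}\ge r/3 .$$
Hence $f(p)\ge r/6$ for every vertex $p\ne u$.

On $B_p$, the function $\phi$ differs from $f(p)+\langle\nabla f(p),x-p\rangle$ by at most $\rho$. Since $|\nabla f(p)|\le2r+3$, it follows that
$$|\phi-f(p)|\le(2r+4)/500\qquad\text{on }B_p .$$
Thus $\phi\ge-4/500$ on every $B_p$ with $p\ne u$, and therefore on $K$. On $W_{uv}$, however,
$$\phi\le\frac12\Big(-\frac1{12}+\frac8{500}+\frac4{500}\Big)<-\frac4{500}.\qquad\square$$

It remains to color the background. Let $M$ be the number of blocks. Outside them, use alternating black and white slabs of width $\delta=\beta/(M+1)$, orthogonal to the first axis of $U$. A line parallel to this axis meets a convex set in an interval, so the slab pattern has weight at most $\delta$ in absolute value on any convex subset of $U$.

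Apply this to $K$ and to its intersection with each block. The weight function of the resulting figure satisfies $|w(K)-w_0(K)|\le\beta$ for all $K\in\mathcal K$. By (1) and the two claims, its distance to convexity satisfies
$$\Big|\Delta-\Big(\frac12+\frac{w_0(U)}2-\beta\,\alpha(G')\Big)\Big|\le2\beta .$$

The blocks are rational polytopes with $O(1)$ vertices each. So $w_0(U)$ can be computed, and each query answered, in polynomial time. Run the estimator with
$$\epsilon=\gamma n\beta/2=\Theta(m^{d-2}\cdot m^{-(d+1)})=\Theta(n^{-3/(d-2)}).$$
Its answer determines $\alpha(G')$, and hence $\alpha(G)$, within $\gamma n/2+2$. This is at most $\gamma n$ for large $n$. Since $\epsilon^{-(d-2)/3}=\Theta(n)$, Fact 5.1 gives both statements, with $c=c_0+1$. □

## 6 Conclusion and Open Problems

Under ETH, we determined the time complexity of tolerant convexity testing in every dimension $d\ge3$, up to logarithmic factors in the exponent. Uniform samples attain this bound. They also attain the optimal running time in the plane.

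We have not determined what that planar running time is: it lies between $\Omega(\epsilon^{-2})$ and $\tilde O(\epsilon^{-3})$. The dynamic program in Algorithm 1 takes time $\tilde O(\epsilon^{-2})$ once the lowest vertex is fixed, and the main obstacle to a faster algorithm is having to try every such vertex.

Two questions remain in higher dimensions. Can the logarithmic factor in Theorem 4.1 be removed, making the exponent tight up to a constant under Gap-ETH? And can an adaptive estimator examine polynomially fewer points than a uniform one?
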